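# An Obstruction to Exact Coverage for Monotone Priors on Support Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A Poisson process of intensity $n$ is observed above an unknown nondecreasing function $f:[0,1]\to[0,1]$. A known bias correction of the maximum likelihood estimator gives asymptotically exact confidence intervals for $\int f$, and it has been asked whether a posterior can make this correction by itself. We prove that priors supported on the monotone class cannot do so locally uniformly, under a weak mass condition. Suppose the priors give mass $\exp\{-o(n^{3/4})\}$ to every $L^1$-neighbourhood of some boundary other than the constant one. Then, on each such neighbourhood, the worst absolute coverage error of one-sided and equal-tailed credible intervals eventually exceeds a positive constant depending only on the level. No centring, contraction rate or form of the prior is assumed. For a fixed prior with full support, coverage is asymptotically exact only on a meagre set of boundaries. A flat histogram prior that ignores monotonicity satisfies the same mass condition and has uniformly exact limiting coverage, with intervals of larger order.

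## 1 Experiment, earlier work and main result

Let $\mathcal M$ be the set of nondecreasing functions $f:[0,1]\to[0,1]$, with the $L^1$ metric and open balls $B(f,\delta)$. Under $\mathbb P_f$, the data $N=\{(X_i,Y_i)\}$ form a Poisson process on $[0,1]\times\mathbb R$ with intensity $n\mathbf 1\{y\ge f(x)\}$. The target is $\theta(f)=\int_0^1 f$. On $\mathcal M$ the likelihood is proportional to $e^{n\theta(f)}\mathbf 1\{f\le g\}$, where

$$g(x)=1\wedge\min\{Y_i:X_i\ge x\}$$

is the maximum likelihood estimator. We set $g=1$ on $(1,\infty)$. Call the observations on the graph of $g$ *records*, let $K$ be their number, and put

$$\hat\theta=\int_0^1 g-\frac Kn. \tag{1}$$

This unbiased estimator is due to Reiß and Selk [4]; see [6] for a general theory of such corrections. The intervals $\hat\theta\pm k\sqrt K/n$ have length $O_{\mathbb P}(n^{-3/4})$. By Lemma 5 below, their coverage tends to $2\Phi(k)-1$ uniformly on

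$$\mathcal M_n=\{f\in\mathcal M:\theta(f)\le 1-n^{-1/10}\}.$$

Reiß and Schmidt-Hieber [2, 5] asked whether a nonparametric posterior performs the correction in (1) automatically. They obtained positive answers for histogram and compound Poisson priors at suitable step functions, and showed that coverage can be lost at linear boundaries. In the preprint of [2] they took this as an indication that coverage needs a prior built to match the truth. Ferudun [1] found the sharp range of the positive result for known bins and independent heights with a fixed, locally log-Lipschitz density. That note also proves that no proper positive prior on the line makes the one-bin correction exactly for all data, and it leaves nonparametric priors open.

The earlier coverage failures concern particular priors. The following theorem applies to any prior on $\mathcal M$ that satisfies a mass bound.

**Theorem 1.** *Fix $\alpha,\gamma\in(0,1)$. There are $c>0$ and $n_0$, depending only on $\alpha$ and $\gamma$, with the following property. Let $n\ge n_0$ and $\delta\ge n^{-1/10}$, and let $f_*\in\mathcal M$ satisfy $\theta(f_*)\le1-2\delta$. Let $\Pi$ be a prior on $\mathcal M$ with*

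$$\Pi(B(f_*,\delta/4))\ge\exp(-c\,\delta\,n^{3/4}). \tag{2}$$

*Let $I=I(N)$ be an interval, possibly unbounded, whose upper endpoint $q$ satisfies*

$$\Pi(\theta\ge q\mid N)\ge\alpha \tag{3}$$

*whenever the posterior is defined. Then*

$$\sup_{f\in B(f_*,\delta)}\big|\mathbb P_f(\theta(f)\in I)-\gamma\big|\ge c.$$

*The supremum may be restricted to any dense subset of the ball.*

The upper credible bound and the equal-tailed interval of level $\gamma$ satisfy (3) with $\alpha=(1-\gamma)/2$. Lower credible bounds are covered by taking complements.

**Corollary 2.** *For $n=1,2,\dots$, let $\Pi_n$ be priors on $\mathcal M$ and let $I_n$ satisfy (3). Write $e_n(f)=|\mathbb P_f(\theta(f)\in I_n)-\gamma|$.*

1. *If $f_*\not\equiv1$ and $\log\Pi_n(O)=o(n^{3/4})$ for every neighbourhood $O$ of $f_*$, then $\liminf_n\sup_O e_n\ge c$ for every such $O$.*
2. *If $\log\Pi_n(O)=o(n^{3/4})$ for every nonempty open $O\subset\mathcal M$, then $\limsup_n e_n(f)\ge c/2$ for all $f$ outside a meagre subset of the compact space $\mathcal M$.*

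A fixed prior satisfies the first mass condition at every point of its support. The condition also follows from the small-ball hypothesis used in [3] for any contraction rate $o(n^{-1/4})$; the optimal $L^1$ rate on $\mathcal M$ is $n^{-1/2}$. For all these priors there is no Bernstein–von Mises theorem for $\theta$ that is uniform near $f_*\not\equiv1$, whatever its centring and scaling. Such a theorem would make the coverage of the posterior median tend uniformly to $1/2$.

The proof constructs a statistic $S$ whose correlation with the error of $\hat\theta$ has one sign and stays away from zero on all of $\mathcal M_n$. Reweighting the joint law of $(f,N)$ by a function of $S$ leaves the posterior unchanged, so a credible interval keeps following $\theta(f)$. We show that any interval with uniformly exact coverage must instead follow a displaced value.

Reweighting by a function of the data is the classical device of relevant subsets [8, 9]. We also use the analytic continuation argument from convolution theorems for tangent cones [11], and the two-type Poisson coupling of Widom and Rowlinson [12]. Category statements about posteriors go back to Freedman [13].

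## 2 Records and vacant area

Fix $f\in\mathcal M$ and omit it from $\mathbb P$ and $\mathbb E$. Constants $C$ never depend on $f$ or $n$. Let $\lambda$ be $n$ times Lebesgue measure on $H=\{(x,y):0\le x\le1,\ f(x)<y\le1\}$. For $w=(x,y)\in H$, put

$$T_w=\{(x',y')\in H:x'\ge x,\ y'<y\},\qquad a(w)=\lambda(T_w).$$

Let $u(w)$ and $v(w)$ be the width and height of $T_w$, and put $r=nuv$, so that $r\ge a$. The point $w$ lies under the graph of $g$ exactly when $T_w$ contains no observation; we then call $w$ *vacant*. With $A=n\int(g-f)$, Fubini's theorem and the Mecke formula give

$$\mathbb EA=\mathbb EK=\mu:=\int e^{-a}\,d\lambda .$$

Also $n(\hat\theta-\theta(f))=A-K$. Set $\nu=\int(1-a)e^{-a}\,d\lambda$. For a pair of consecutive records, let $\Delta X$ and $\Delta Y$ be their horizontal and vertical distances.

**Lemma 3.** *For every $f\in\mathcal M$,*

$$\mu\le2\sqrt n,\quad \int(1+r)e^{-a/2}d\lambda\le6\mu,\quad \lambda\{a\le\tfrac12\}\ge\frac\mu3,\quad 0\le\int(r-a)e^{-a}d\lambda\le\nu. \tag{4}$$

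*Moreover $\mathbb E\sum\log(n\Delta X\Delta Y)\ge-e\mu$, the sum being over consecutive records.*

*Proof.* Extend $f$ by one to the right. The lowest observation above height $f(x+h)$ over $[x,x+h]$ shows that $\mathbb Eg(x)\le f(x+h)+1/(nh)$. Integration gives $\mu\le nh+1/h$, and we take $h=n^{-1/2}$.

For fixed $x$, $a$ is a convex function of $v=y-f(x)$ that vanishes at zero. Hence $a(v/2)\le a(v)/2$ and $\int e^{-a/2}d\lambda\le2\mu$. If $\{a\le1/2\}$ has length $v_0$ in this column, then $a\ge v/(2v_0)$ for $v>v_0$. Thus $\int e^{-a}dv\le3v_0$, which gives the third bound.

Two observations $(x,y-s')$ and $(x+s,y)$ are consecutive records exactly when $T_w$ contains no other observation. The bivariate Mecke formula therefore gives

$$\mathbb E\sum\psi(n\Delta X\Delta Y)=\int e^{-a}\,n\int_0^u\!\!\int_0^v\psi(nss')\,ds'\,ds\,d\lambda.$$

There are no more pairs than records, so $\psi=1$ yields $\int re^{-a}d\lambda\le\mu$. This is the fourth bound. The same comparison at half the intensity gives $\int re^{-a/2}d\lambda\le2\int e^{-a/2}d\lambda$, which completes the second. For $\psi=\log$ the inner expression is $r(\log r-2)\ge-e$. $\square$

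For $0<\varepsilon\le1/2$, write $\ell=\log(1/\varepsilon)$ and $\bar s=\varepsilon/(ns)$. Define the bounded statistic

$$S_\varepsilon=\int_0^\infty V(s)\,\frac{ds}s,\qquad V(s)=\frac n\varepsilon\int_0^1\min\{g(x+s)-g(x),\bar s\}\,dx .$$

Equivalently, $S_\varepsilon=\int\Xi\,d\pi$, where $\pi(dw,ds)=\varepsilon^{-1}\lambda(dw)\,ds/s$ and

$$\Xi(w,s)=\mathbf 1\{y-\bar s\le g(x),\ y\le g(x+s)\}-\mathbf 1\{y\le g(x)\}. \tag{5}$$

Thus $\Xi$ is the indicator that $T_w$ contains at least one observation and that all its observations lie in the box $[x,x+s)\times[y-\bar s,y)$. Let $b(w,s)\le\varepsilon$ be the $\lambda$-measure of this box. Then $\mathbb E\Xi=e^{-a}(e^b-1)$. Put

$$\beta(w)=\frac1\varepsilon\int b(w,s)\frac{ds}s=\frac1\varepsilon\int_{T_w}\log_+\frac{\varepsilon}{n(x'-x)(y-y')}\,d\lambda(x',y').$$

If $T_w$ is replaced by a rectangle with corner $w$ and measure $r_0$, this integral equals $\beta_0(r_0/\varepsilon)$. Here $\beta_0(p)=2+\log p$ for $p\ge1$ and $\beta_0(p)=p(2-\log p)$ for $p<1$, so that $2+\log p\le\beta_0(p)\le2+\log_+p$.

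The set $T_w$ lies in such a rectangle of measure $r$. It also contains one of measure $(\sqrt r-\sqrt{r-a})^2$. Indeed, if $(x+pu,y-pv)\notin T_w$ for some $p\in(0,1)$, monotonicity gives $r-a\ge(1-p)^2r$. Using $\log(\sqrt{1+p}+\sqrt p)\le\sqrt p$, we obtain

$$2+\ell+\log a-2\sqrt{(r-a)/a}\ \le\ \beta\ \le\ 2+\ell+\log(r\vee\varepsilon). \tag{6}$$

**Lemma 4.** *With absolute constants, $\mathbb ES_\varepsilon\le C\ell\mu$ on $\mathcal M$. For large $n$ and $f\in\mathcal M_n$,*

$$\log n\le C\mu,\qquad \mathbb ES_\varepsilon\ge\ell(\mu-2)-C\mu. \tag{7}$$

*Proof.* The upper bound follows from $\mathbb ES_\varepsilon\le2\int e^{-a}\beta\,d\lambda$, (4) and (6).

If $g(s)\le1-\bar s$, the increments of $g$ along each progression $x_0,x_0+s,\dots$ with $0\le x_0<s$ sum to at least $\bar s$. Hence $V(s)\ge1$. Put $\delta_0=n^{-1/10}$. Since $\mu\le2\sqrt n$, Markov's inequality gives $\int g\le1-\delta_0/2$ with probability at least $1/2$. On this event $g(\delta_0/4)\le1-\delta_0/4$, so $S_{1/2}\ge\log(n\delta_0^2/8)$. Comparison with $\mathbb ES_{1/2}\le C\mu$ proves the first inequality in (7).

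Consider consecutive records with $\Delta X\ge s$ and $\Delta Y\ge\bar s$, the left one having abscissa $X$. The integrand of $V(s)$ equals $\bar s$ on $(X-s,X]\cap[0,1]$. The intervals $(X-s,X]$ are disjoint, and at most one of them leaves $[0,1]$. So $V(s)$ is at least the number of such pairs minus one. Integration over $\varepsilon/n\le s\le1$ gives

$$S_\varepsilon\ge\sum\{\ell+\log(n\Delta X\Delta Y)\}-\ell-\log n.$$

Take expectations, and use Lemma 3 and $\log n\le C\mu$. $\square$

## 3 A uniform concentration estimate

On $\mathcal M_n$, the size of $\mu$ can lie anywhere between the orders $\log n$ and $\sqrt n$. An arbitrary prior may charge any of these regimes, so we need concentration on the scale $\sqrt\mu$ throughout.

Write $D_zF=F(N+\delta_z)-F(N)$, and reveal $N$ from right to left. For square-integrable $F$, the Clark–Ocone formula [7, Theorems 1.1 and 3.5] states that

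$$F-\mathbb EF=\int h\,d(N-\lambda),\qquad \operatorname{Var}F=\mathbb E\int h^2d\lambda,$$

where $h(z)$ is the conditional mean of $D_zF$ given the observations to the right of $z$. The integrand of $K-A$ is the indicator of the vacant set. For functionals of $g$, we put

$$\dot F=\int\mathbb ED_zF\,\lambda(dz)=\operatorname{Cov}(F,K-A).$$

An added point can raise $\Xi$ only if it falls in the box, and can lower it only if it falls in the rest of $T_w$. Consequently

$$\dot\Xi=e^{-a}\{b-(a-b)(e^b-1)\},\qquad \int\mathbb E|D_z\Xi|\,\lambda(dz)\le2(1+a)e^{-a}b. \tag{8}$$

**Lemma 5.** *Let $F$ be of one of two types:*

*(a) a function of $g$ with $|F(g)-F(g')|\le n\|g-g'\|_1$ for all $g,g'\ge f$ in $\mathcal M$;*

*(b) $F=\int_{\mathcal E}\Xi\,d\pi$ for a deterministic measurable set $\mathcal E$.*

*There is a constant $C$, depending at most on $\varepsilon$, such that*

$$\log\mathbb Ee^{\omega(F-\mathbb EF)}\le C\omega^2(\mu+1)\qquad(|\omega|\le1/C). \tag{9}$$

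*In case (b), also*

$$\operatorname{Var}F\le C\Big\{(\mu+1)\int_{\mathcal E}(1+a)e^{-a}b\,d\pi\Big\}^{1/2}. \tag{10}$$

*Uniformly on $\mathcal M_n$, $K/\mu\to1$ in probability and $(A-K)/\sqrt\mu\to N(0,1)$ in law.*

*Proof.* Condition on the observations to the right of $x$, and put $y=g(x+)$ and $p=y-f(x)$. The integrand $h$ vanishes at $z=(x,y')$ unless $y'=f(x)+Up$ with $0<U<1$. Let $x+l$ be the abscissa of the nearest record on the right, or $1$ if there is none. Put $\tau=n\int_x^{x+l}(y-f)$, so that $\tau\le nlp$. We claim that

$$|h(z)|\le C\{1+\log(1/U)+\log_+(1/\tau)\}, \tag{11}$$

and that the last term can be omitted in case (a).

Let $g'$ be the estimator after adding $z$. Let $(x^*,y^*)$ be the first observation to the left of $x$ with $y^*<y'$, and put $x^*=0$ if there is none. The graphs of $g$ and $g'$ differ only in the rectangle $Q=(x^*,x]\times[y',y]$, over which $g'=y'$. Given $x^*$, the observations in $Q$ are Poisson with intensity $n$.

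We have $\mathbb E(x-x^*)\le1/(nUp)$, and hence $1+\mathbb E\lambda(Q)\le1/U$. With $a_Q(w)=\lambda(T_w\cap Q)$, direct integration and Jensen's inequality give

$$\mathbb E\int_Qe^{-a_Q/2}d\lambda=2\,\mathbb E\int_0^{\lambda(Q)/2}\frac{1-e^{-t}}t\,dt\le2+2\log(1/U). \tag{12}$$

This bounds the conditional mean of $n\|g-g'\|_1$ and proves the claim in case (a).

In case (b), let $u_g$ and $v_g$ be the horizontal and vertical distances to the graph of $g$ from a point $w$ above it. They determine $\Xi(w,\cdot)$, and $\int\Xi\,ds/s=\log_+\{\varepsilon/(nu_gv_g)\}$. Adding $z$ can change $\Xi(w,\cdot)$ only if $w$ lies in $Q$, directly above $Q$, or directly to its left. It suffices to bound the conditional mean of $\int\Xi\,d\pi$ over each of these regions, for both $g$ and $g'$.

- *Inside $Q$.* For $g'$ the integral is $\beta_0(\lambda(Q)/\varepsilon)$. For $g$ its mean given $x^*$ is at most $2\int_Qe^{-a_Q}\beta_0(a_Q/\varepsilon)\,d\lambda$. By Jensen's inequality and (12), both have mean at most $C\{1+\log(1/U)\}$.
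- *Above $Q$.* At abscissa $x_w$, both horizontal distances are at least $l+x-x_w$. Integrating first along columns gives the bound $\log\{1+(x-x^*)/l\}$. Its mean is at most $\log\{1+1/(U\tau)\}$.
- *Left of $Q$.* At height $y_w$, both vertical distances are at least $y_w-y^*$. Integrating first along rows gives the bound $\log\{1+p/(y'-y^*)\}$. Given $x^*>0$, the variable $y'-y^*$ is uniform on an interval that starts at zero and has length at least $Up$. The mean is therefore at most $1+\log(2/U)$.

This proves (11).

On the vacant set, $d\lambda=d\tau\,dU$. The variable $\tau$ runs through $K+1$ intervals, each starting at zero, of total length $A$. For small $|\omega|$, (11) bounds both $h^2e^{2|\omega h|}$ and $|h|^3$ by $CU^{-1/2}(1+\tau^{-1/2})$. Their $\lambda$-integrals are thus at most $C(A+K+1)$, and at most $CA$ in case (a). The exponential supermartingale and Cauchy–Schwarz give

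$$\mathbb Ee^{\omega(F-\mathbb EF)}\le\Big(\mathbb E\exp\int(e^{2\omega h}-1-2\omega h)\,d\lambda\Big)^{1/2}\le\big(\mathbb Ee^{C\omega^2(A+K+1)}\big)^{1/2}.$$

For $F=A$ and $F=K-A$, the last exponent may be replaced by $C\omega^2A$. Since $A$ is bounded, the first choice gives $\mathbb Ee^{\omega A}\le e^{2\omega\mu}$ for small $\omega>0$. The second then gives $\mathbb Ee^{\omega(A+K)}\le e^{C\omega\mu}$, and (9) follows.

For (10), use $\mathbb E\int h^2\le(\mathbb E\int|h|^3)^{1/2}(\mathbb E\int|h|)^{1/2}$ together with (8).

Finally, the record count has a continuous compensator with total mass $A$. Thus $K$ is a unit Poisson process evaluated at time $A$. By (7) and (9), $\mu\to\infty$ and $A/\mu\to1$ in probability, uniformly on $\mathcal M_n$. Anscombe's theorem gives the last assertion. $\square$

## 4 A statistic correlated with the estimation error

The record count is a first candidate for $S$, since $\dot K=\nu\ge0$. At step functions, however, $\nu$ is negligible compared with $\mu$. We combine two scales of $S_\varepsilon$ to cover all boundaries.

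**Proposition 6.** *There is a fixed linear combination $S$ of two statistics $S_\varepsilon$ such that $\mathbb E|S|\le C\mu$ on $\mathcal M$ and, for large $n$ and all $f\in\mathcal M_n$,*

$$\mu\le\mathbb ES\le C\mu,\qquad \mu/40\le\dot S\le C\mu. \tag{13}$$

*Proof.* By (4), (6) and (8), with absolute constants in the remainders,

$$\mathbb ES_\varepsilon=\int e^{-a}\beta\,d\lambda+O(\varepsilon\ell\mu),\qquad \dot S_\varepsilon=\int(1-a)e^{-a}\beta\,d\lambda+O(\varepsilon\ell\mu).$$

Since $\beta\le2+\ell+r$, we have $\int ae^{-a}\beta\,d\lambda\le\ell(\mu-\nu)+C\mu$. Together with (7), this gives

$$\dot S_\varepsilon\ge\ell(\nu-2)-C\mu. \tag{14}$$

For an upper bound, use the right side of (6) on $\{a<1\}$ and the left side on $\{a\ge1\}$. Because $\log(r\vee\varepsilon)\le\log(a\vee\varepsilon)+(r-a)/\varepsilon$,

$$\int(1-a)e^{-a}\beta\,d\lambda\le(2+\ell)\nu+\int\Big\{\frac{r-a}\varepsilon+2a\sqrt{r-a}+(1-a)\log(a\vee\varepsilon)\Big\}e^{-a}d\lambda.$$

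By (4) and Cauchy–Schwarz, the first two terms in braces contribute at most $\nu/\varepsilon+C\sqrt{\mu\nu}$. The third is nowhere positive. Its contribution from $\{a\le1/2\}$ is at most $-\tfrac16e^{-1/2}(\log2)\mu\le-\mu/15$. For a sufficiently small fixed $\varepsilon_0$, we conclude that

$$\dot S_{\varepsilon_0}\le C_0\nu-\mu/20. \tag{15}$$

Choose $C_1\ge C_0$ so large that $\mathbb ES_{\varepsilon_0}\le(C_1-2)\mu$. Then fix $\varepsilon$ so small that $C_1C/\ell\le1/80$ for the constants $C$ in (7) and (14). Set

$$S=(C_1/\ell)\,S_\varepsilon-S_{\varepsilon_0}.$$

Since $\nu\ge0$, (14) and (15) give $\dot S\ge3\mu/80-2C_1$, and (7) gives $\mathbb ES\ge(2-1/80)\mu-2C_1$. The lower bounds in (13) follow because $\mu\to\infty$ uniformly. The upper bounds follow from (4), (6) and (8). $\square$

## 5 Exact intervals under a tilted sampling law

We first approximate $S$ by a difference of two functionals. Each has the property that tilting by it produces a mixture of laws from the model.

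**Lemma 7.** *For large $n$, $f\in\mathcal M_n$ and each integer $L\ge2$, one can write $S=\Psi_1-\Psi_2+\Gamma$ with the following properties.*

1. *$\Psi_i=\rho_i\{\varphi:\varphi\le g\}$, where $\rho_i$ is a measure on $\mathcal M$ of mass at most $C_L\mu$, carried by functions with $n\int(\varphi-f)_+\le L$.*
2. *$\Psi_i/C_L$ is of type (a) in Lemma 5.*
3. *$\Gamma$ satisfies (9), and $|\dot\Gamma|+\operatorname{Var}\Gamma\le C\mu\sqrt{(\log L)/L}$, with constants independent of $L$.*

*Proof.* It suffices to treat each of the two statistics $S_\varepsilon$ and collect terms by sign. Let $\mathcal E=\{(w,s):r\le L,\ b\ge1/L\}$ and $\Gamma=\int_{\mathcal E^c}\Xi\,d\pi$.

On $\{r>L\}$, (6) gives $\beta\le Cr(\log L)/L$. Also $b\le\min(nsv,n\bar su)$, which implies

$$\int\min(b,1/L)\frac{ds}s\le\frac{2+\log_+(L^2r)}L.$$

Thus $\int_{\mathcal E^c}(1+a)e^{-a}b\,d\pi\le C\mu(\log L)/L$ by (4). Assertion 3 follows from (8) and Lemma 5.

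For $z=(x,y)$, let $\varphi_z=y_+\mathbf 1_{(x,1]}$, a function with *apex* $z$. Put $z_1=(x,y-\bar s)$ and $z_2=(x+s,y)$. Up to null sets, (5) reads

$$\Xi=\mathbf 1\{\varphi_{z_1}\vee\varphi_{z_2}\le g\}-\mathbf 1\{\varphi_w\le g\}.$$

Let $\rho_1$ and $\rho_2$ be the images of $\pi|_{\mathcal E}$ under these two choices of function. Both functions exceed $f$ on a subset of $T_w$, and $a\le r\le L$.

On $\mathcal E$ we have $nsv\ge1/L$, $n\bar su\ge1/L$ and $nuv\le L$. For fixed $w$, this confines $s$ to a range of logarithmic length at most $3\log L$. Since $\lambda\{a\le L\}\le e^L\mu$, assertion 1 follows.

Now fix $z_1\in H$ and vary $\bar s$, so that $w=z_1+(0,\bar s)$. Then $v(w)\ge\bar s$, and $u(w)$ is nondecreasing in $\bar s$. If $\bar s_0<\bar s$ both correspond to points of $\mathcal E$, then $L\ge nu(w)\bar s\ge\bar s/(L\bar s_0)$. The range of $s$ therefore has logarithmic length at most $2\log L$. The same argument applies to $z_2$, with the two axes exchanged.

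Each of the three apex maps thus sends $\pi|_{\mathcal E}$ to a measure at most $C_L\lambda$ on $H$. Replacing $g$ by $g'$ changes an indicator only if an apex lies between the two graphs. This proves assertion 2. $\square$

**Proposition 8.** *Let $n\to\infty$ along a sequence, let $f=f_n\in\mathcal M_n$, and let $I=I_n$ be random intervals with endpoints $q_-\le q_+$. Suppose that $\mathbb P_{f'}(\theta(f')\in I)\to\gamma$ uniformly over $f'$ in a dense subset of $B(f,n^{-1/2})$. Suppose also that $\dot S/\mu\to\kappa$ and that, under $\mathbb P_f$,*

$$\Big(\frac{\mathbb ES-S}{\sqrt\mu},\ \frac{n(q_--\theta(f))}{\sqrt\mu},\ \frac{n(q_+-\theta(f))}{\sqrt\mu}\Big)\longrightarrow(Z,\xi_-,\xi_+)$$

*in law on $\mathbb R\times[-\infty,\infty]^2$. Let $P_t$ be the limit law reweighted by $e^{tZ}/\mathbb Ee^{tZ}$. Then*

$$P_t(\xi_-<t\kappa<\xi_+)=\gamma \tag{16}$$

*whenever $t>0$ and $t\kappa$ is not an atom of $\xi_-$ or $\xi_+$. In particular, $P_t(\xi_+\ge t\kappa)\ge\gamma$ for every $t>0$.*

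*Proof.* Pass to a diagonal subsequence along which, jointly with the displayed variables and for every $L$,

$$(\Psi_i-\mathbb E\Psi_i)/\sqrt\mu\to Z_i,\qquad -\dot\Psi_i/\mu\to\kappa_i\ge0\qquad(i=1,2).$$

Lemmas 5 and 7 give tightness, and also uniform integrability of all exponentials used below. Fix $L$ so large that $\kappa_2>\kappa_1$, which is possible because $\kappa\ge1/40$. Fix a non-atom $\xi>0$ and numbers $t_1,t_2\ge0$ with $t_1\kappa_1+t_2\kappa_2=\xi$. Put

$$\rho=(t_1\rho_1+t_2\rho_2)/\sqrt\mu,\qquad \Psi=\rho\{\varphi\le g\}.$$

Draw $N\sim\mathbb P_f$ and, independently, a Poisson collection $\chi$ of functions with intensity $\rho$. Let $\mathbb Q$ be their joint law conditional on $\varphi\le g$ for all $\varphi\in\chi$. It has two descriptions.

- Given $\chi$, the data have law $\mathbb P_{f_\chi}$, where $f_\chi=f\vee\max_{\varphi\in\chi}\varphi$. This is because the condition says that no observation lies below $f_\chi$.
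- The data have density $e^\Psi/\mathbb Ee^\Psi$ relative to $\mathbb P_f$. Given the data, $\chi$ is Poisson with intensity $\mathbf 1\{\varphi\le g\}\rho$.

We claim that

$$n\{\theta(f_\chi)-\theta(f)\}/\sqrt\mu\to\xi\quad\text{in }\mathbb Q\text{-probability}. \tag{17}$$

The density in the second description is bounded in $L^2$. We may therefore prove (17) with $N\sim\mathbb P_f$ and the same conditional law of $\chi$.

Let $G_\varphi$ be the part of $H$ below $\varphi$, and put $\Sigma=\sum_{\varphi\in\chi}\lambda(G_\varphi)$. Then

$$\mathbb E\Sigma=\int\lambda(G_\varphi)e^{-\lambda(G_\varphi)}d\rho=-\dot\Psi=(\xi+o(1))\sqrt\mu.$$

The events $\{\varphi\le g\}$ and $\{\varphi'\le g\}$ have covariance

$$e^{-\lambda(G_\varphi\cup G_{\varphi'})}\big(1-e^{-\lambda(G_\varphi\cap G_{\varphi'})}\big)\ge0.$$

Since $\lambda(G_\varphi)\le L$, conditioning on $N$ gives $\operatorname{Var}\Sigma\le L\,\mathbb E\Sigma+L^2\operatorname{Var}\Psi=O(\sqrt\mu)$. The inequality $p\le(1+p)(1-e^{-p})$ controls the overlaps:

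$$0\le\mathbb E\Big\{\Sigma-\lambda\Big(\bigcup_{\varphi\in\chi}G_\varphi\Big)\Big\}\le\iint\lambda(G_\varphi\cap G_{\varphi'})e^{-\lambda(G_\varphi\cup G_{\varphi'})}d\rho\,d\rho\le(1+L)\operatorname{Var}\Psi=O(1).$$

The union has measure $n\{\theta(f_\chi)-\theta(f)\}$, so (17) follows.

In particular, $\|f_\chi-f\|_1=O_{\mathbb Q}(n^{-3/4})$. With probability tending to one, we can choose $f'$ from a countable part of the dense subset with $\|f'-f_\chi\|_1\le n^{-2}$. The laws $\mathbb P_{f'}$ and $\mathbb P_{f_\chi}$ are then within $1/n$ in total variation, so the first description gives $\mathbb Q(\theta(f')\in I)\to\gamma$. By the second description and (17), this means that

$$\mathbb E\big[e^{t_1Z_1+t_2Z_2}\big(\mathbf 1\{\xi_-<\xi<\xi_+\}-\gamma\big)\big]=0. \tag{18}$$

For fixed $\xi$, the left side is an entire function of $(t_1,t_2)$. It vanishes on a nondegenerate segment of the line $t_1\kappa_1+t_2\kappa_2=\xi$, and hence on the whole line. We may therefore take $t_2=-t_1=\xi/(\kappa_2-\kappa_1)$.

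Now let $L\to\infty$. By Lemma 7, $\kappa_2-\kappa_1\to\kappa$ and $Z_2-Z_1\to Z$ in $L^2$, with exponential moments bounded uniformly in $L$. Thus (18) becomes (16) with $t=\xi/\kappa$. The last assertion follows by approaching $t\kappa$ from below through non-atoms. $\square$

## 6 Reweighting the joint law

*Proof of Theorem 1.* Suppose the theorem is false. Then there is a sequence of instances with $n\to\infty$ in which (2) holds with $c=c_n\to0$, and the coverage of $I$ tends to $\gamma$ uniformly on a dense subset of $B(f_*,\delta)$. This ball is contained in $\mathcal M_n$.

Choose $k$ so large that

$$\Phi(-k)<\alpha\{\gamma-\Phi(-k)\}. \tag{19}$$

By (13), there is a constant $M$ such that $M\dot S/(2\sqrt{\mu\,\mathbb ES})\ge2k$ throughout $\mathcal M_n$. Put $\eta=\sqrt{c_n}\vee n^{-1/10}$, and define the statistics

$$W=\exp\big\{-M\sqrt{S_+}-\eta\,n^{3/4}\|g-f_*\|_1\big\},\qquad q^*=\hat\theta-k\sqrt K/n.$$

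Let $\widetilde{\mathbb P}$ be the probability law proportional to $W(N)\,\mathbb P_f(dN)\,\Pi(df)$. Under this law, $f$ given $N$ follows the original posterior. The law of $N$ given $f$ is $\mathbb P_f^W=W\,\mathbb P_f/\mathbb E_fW$.

We first locate $f$ under $\widetilde{\mathbb P}$. The functional $F=n\|g-f_*\|_1$ is of type (a), and its mean is within $\mu\le2\sqrt n$ of $n\|f-f_*\|_1$. Uniformly on $\mathcal M$,

$$\log\mathbb E_fW=-\eta\,n^{3/4}\|f-f_*\|_1+O(n^{1/4}).$$

The upper bound follows by dropping $-M\sqrt{S_+}$ and applying (9). The lower bound follows from Jensen's inequality and $\mathbb E|S|\le C\sqrt n$. By (2),

$$\widetilde{\mathbb P}\big(f\notin B(f_*,\delta/2)\big)\le\exp\big\{-(\eta/4-c_n)\delta n^{3/4}+O(n^{1/4})\big\}\to0. \tag{20}$$

Next take any sequence $f\in B(f_*,\delta/2)$. Pass to a subsequence along which the limits in Proposition 8 exist, jointly with

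$$(A-K)/\sqrt\mu\to\zeta,\qquad \tfrac M2\sqrt{\mu/\mathbb ES}\to t.$$

The choice of $M$ gives $t\kappa\ge2k$.

The variable $-M(\sqrt{S_+}-\sqrt{\mathbb ES})$ converges to $tZ$, and its absolute value is at most $M|S-\mathbb ES|/\sqrt\mu$. By (9), every exponential moment of $\eta n^{-1/4}(F-\mathbb EF)$ tends to one. The densities $W/\mathbb E_fW$ are therefore uniformly integrable, and the limit law under $\mathbb P_f^W$ is $P_t$.

For each real $p$, Lemma 5 shows that the intervals $(-\infty,\hat\theta-p\sqrt K/n]$ have limiting coverage $\Phi(-p)$ uniformly on $\mathcal M_n$. Applied to them, Proposition 8 shows that $\zeta\sim N(t\kappa,1)$ under $P_t$. Applied to $I$, it gives $P_t(\xi_+\ge t\kappa)\ge\gamma$. Since $n(q^*-\theta(f))/\sqrt\mu\to\zeta-k$, we obtain

$$\limsup\mathbb P_f^W\big(\theta(f)\ge q^*\big)\le P_t(\zeta\le k)\le\Phi(-k), \tag{21}$$

$$\liminf\mathbb P_f^W(q>q^*)\ge P_t(\xi_+\ge t\kappa>\zeta-k)\ge\gamma-\Phi(-k). \tag{22}$$

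The sequence $f$ was arbitrary, so the outer bounds hold uniformly on $B(f_*,\delta/2)$. By (20), they also hold under $\widetilde{\mathbb P}$.

On the other hand, conditioning on $N$ and using (3) gives

$$\widetilde{\mathbb P}(\theta\ge q^*)\ge\widetilde{\mathbb E}\big[\mathbf 1\{q>q^*\}\,\Pi(\theta\ge q\mid N)\big]\ge\alpha\,\widetilde{\mathbb P}(q>q^*).$$

With (21) and (22), this contradicts (19). $\square$

*Proof of Corollary 2.* The first assertion is Theorem 1 with a small fixed $\delta$. For the second, put $E_m=\{f:e_n(f)\le c/2\text{ for all }n\ge m\}$. Every nonempty open set contains a ball $B(f_*,\delta)$ with $\theta(f_*)\le1-2\delta$. By Theorem 1, $E_m$ is not dense in such a ball. Hence each $E_m$ is nowhere dense, and the assertion holds outside their union. $\square$

## 7 A product prior with exact limiting coverage

The support assumption in Theorem 1 cannot be dropped. The example is the histogram prior of [1, 2] with flat heights, used with more bins than the general threshold of [1] allows.

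**Proposition 9.** *Take $J$ equal bins, where $J/n^{2/3}\to\infty$ and $J/n^{3/4}\to0$, and independent heights uniform on $[-1,2]$. This prior gives mass $\exp\{-o(n^{3/4})\}$ to every $L^1$ ball of fixed radius centred in $\mathcal M$. The coverage of its one-sided and equal-tailed credible intervals for $\theta$ tends to the nominal level uniformly on $\mathcal M$.*

*Proof.* For $\delta\le1$ and $J>2/\delta$, heights within $\delta/2$ of the bin averages of $f_*$ give a function within $\delta$ of $f_*$. They have prior probability $(\delta/3)^J$, which proves the mass bound.

Let $m_j\ge0$ be the lowest observation in bin $j$, and let $\bar m$ be the average of the $m_j$. With probability at least $1-Je^{-n/J}$, every $m_j$ is at most $2$. The posterior deficits are then independent exponentials of rate $n/J$, truncated at $m_j+1\ge1$. The posterior of $n(\bar m-\theta)$ is therefore within $Je^{-n/J}$ of $\mathrm{Gamma}(J,1)$ in total variation.

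Under $\mathbb P_f$, the variables $n\int_{\text{bin }j}(m_j-f)_+$ are independent standard exponentials. Their sum differs from $n(\bar m-\theta(f))$ by

$$n\sum_j\int_{\text{bin }j}(f-m_j)_+\le n/J=o(\sqrt J),$$

because the oscillations of $f$ on the bins sum to at most one. Thus $\{n(\bar m-\theta)-J\}/\sqrt J$ is asymptotically standard normal under both the posterior and the sampling law, uniformly on $\mathcal M$. $\square$

The equal-tailed intervals in this example have length of order $\sqrt J/n$, so they are longer than those based on (1). By Corollary 2, a prior on $\mathcal M$ with the same mass property cannot achieve this coverage at any length.

Theorem 1 does not determine the sign of the coverage error, and its constant is not explicit. It therefore does not exclude conservative coverage of the kind obtained by fixed-point arguments in [10]. Nor does it exclude exact coverage on special classes, such as the step functions of [2]. The proof uses the bounded range of the prior and condition (2); we do not know whether the local statement holds without them.
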